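# What Thompson Sampling Earns in High Dimensions: The Exact Worst-Case Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling (TS) can need exponentially many rounds to find the best decision of a combinatorial semi-bandit. We determine what it earns in the meantime. Suppose that the optimal decision consists of $k$ Bernoulli items with prescribed means and that the horizon is $e^{sk}$. We show that the worst-case reward per round is given, up to $o(k)$, by a one-item optimal stopping problem of Chow–Robbins type. In particular, unmodified TS with a uniform prior earns half of the optimal reward in polynomial time on every instance, and one half is optimal. We also obtain its minimax regret, with the leading constant, on every exponential time scale. Finally, TS does as well as local search of nearly logarithmic radius. On matchings its worst-case loss per item and per round is therefore small, and we show that it is $(1+o(1))\ln\ln T/\ln T$.

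## 1 Introduction

In a combinatorial semi-bandit there are $d$ items with unknown means $\theta\in[0,1]^d$, and a known set $\mathcal X\subset\{0,1\}^d$ of decisions. We identify decisions with sets of items and write $m\ge1$ for the size of the largest one. In round $t$ the learner picks $x(t)\in\mathcal X$ and observes an independent Bernoulli$(\theta_i)$ variable for each $i\in x(t)$. The expected reward is $f(x(t),\theta)$, where $f(x,\theta)=\theta^\top x$ unless stated otherwise. Put $f^\star(v)=\max_{x\in\mathcal X}f(x,v)$. The average reward and the regret are
$$W(T)=\frac1T\sum_{t=1}^T\mathbb E f(x(t),\theta),\qquad R(T)=T\big(f^\star(\theta)-W(T)\big).$$

TS draws $V(t)$ from the posterior and maximizes $f(\cdot,V(t))$. Zhang and Combes [1] proved that, with a uniform prior, it can ignore the optimal decision for a time exponential in $d$. In high dimensions, every realistic horizon may therefore fall before convergence. How much reward TS can lose during this period has remained unknown.

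**Our contribution.** We answer this question without changing the algorithm.

(i) For any means of the optimal decision, we find the worst-case reward of TS on each exponential time scale (Theorems 1 and 2, Corollary 3). The converse shows that a *fixed* decision set can make TS carry out, on almost every item, the stopping rule that harms it most.

(ii) TS with a uniform prior has approximation ratio exactly $1/2$ in polynomial time (Theorem 4). Its minimax regret at horizon $e^{sm}$ is $(\delta(s)+o(1))mT$ for an explicit function $\delta$ (Corollary 5).

(iii) TS inherits the guarantees of local search (Theorem 6). This separates the two families that behave badly in the experiments of [1]. On paths the ratio can stay near $1/2$ for an exponential time. On matchings it approaches $1$ in polynomial time, at a rate that we determine exactly (Corollary 7).

(iv) We give a regret bound for all monotone Lipschitz rewards (Theorem 8).

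**Related work.** The regret of TS is logarithmic in $T$ for a fixed instance [2, 3]. Outside special cases such as matroids [2], the bounds have exponential additive terms. For an optimal decision of size $m$, the bound of [3] is trivial until $T=m^{\Omega(m)}$. In contrast, CUCB has regret $O(\sqrt{mdT\ln T}+md)$ [4]. Polynomial guarantees are also known when the posterior is replaced by an inflated or correlated Gaussian [5, 6]. The approximation regret studied in [7, 8] comes from an inexact optimizer. Our optimizer is exact, and the loss comes from insufficient exploration.

| TS with a uniform prior | In [1] | This paper |
|---|---|---|
| Polynomial horizons | linear regret on two paths | ratio exactly $1/2$ over all $\mathcal X$ |
| Prescribed means | exponential delay for equal means above $1/2$ | exact curve for all means |
| Minimax regret at $T=e^{sm}$ | lower bounds | $(\delta(s)+o(1))mT$ |
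| Matchings | experiments | $(1+o(1))mT\ln\ln T/\ln T$ |

Several earlier ideas enter the proofs. As in [1, 2], our lower bounds control the first selection of the optimal decision. Adaptive sampling is known to bias estimates downward [10], and Hamidi and Bayati [11] used adaptive bias to defeat linear TS. Optimal stopping of a sample average goes back to Chow and Robbins [9]. Lemma 9 is a monotone analogue of the inverse-posterior martingale of Liu and Li [12]; see also [13]. Lemma 11 follows the principle of [14, 15] that occasional optimism suffices.

## 2 Model

### 2.1 TS

Let $A_i(t)$ and $B_i(t)$ count the successes and failures of item $i$ before round $t$. For an integer $a\ge1$, TS with prior $\mathrm{Beta}(a,1)$ selects
$$x(t)\in\arg\max_{x\in\mathcal X}f(x,V(t)),\qquad V_i(t)\sim\mathrm{Beta}(A_i(t)+a,\,B_i(t)+1)\ \text{ independently}.$$
The case $a=1$ is the uniform prior of [1].

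We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the rounds before $t$, and $U$ for a vector with independent $\mathrm{Beta}(a,1)$ entries. The entrywise product is $\odot$. Set
$$L=\ln(2dT),\qquad \Gamma=md(L^2+a).$$

### 2.2 An Optimal Stopping Problem

For $V\sim\mathrm{Beta}(A+a,B+1)$ define
$$\psi_\lambda(A,B)=\frac1\lambda\ln\mathbb E e^{\lambda V}\quad(\lambda>0),\qquad \psi_0(A,B)=\frac{A+a}{A+B+a+1}.$$
Let $S_n$ count the successes in $n$ independent Bernoulli$(\mu)$ trials. Put
$$g_\lambda(\mu)=\inf_\tau\mathbb E\,\psi_\lambda(S_\tau,\tau-S_\tau),$$
where $\tau\ge0$ ranges over bounded stopping times. For the uniform prior,
$$g_0(\mu)=\inf_\tau\mathbb E\frac{S_\tau+1}{\tau+2}.$$
The *learning curve* of a decision $x$ is
$$G_x(\sigma)=\inf_{\lambda>0}\Big\{\frac\sigma\lambda+\sum_{i\in x}g_\lambda(\theta_i)\Big\},\qquad\sigma\ge0 .$$
It depends only on the prior and on the means of the items in $x$. Its argument plays the role of $\ln T$.

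## 3 Main Results

Complete proofs are in Appendix B.

### 3.1 Linear Combinatorial Bandits: The Learning Curve

**Theorem 1.** *There is a universal constant $C$ such that, for every linear instance, every $x\in\mathcal X$ of size $k\ge1$, every $T\ge1$ and every $\sigma\ge0$,*
$$W(T)\ge G_x(\sigma)-C\sqrt{k\ln(k+\sigma+2)}-C\sqrt{\Gamma e^\sigma/T}.$$

The reason is that adaptive sampling cannot push $\sum_{i\in x}\psi_\lambda(A_i,B_i)$ much below its optimal stopping value. The sampled value of $x$ therefore comes close to $G_x(\sigma)$ with probability at least of order $e^{-\sigma}$. Each time this happens, TS selects a decision that is either about that good or still poorly explored.

The next theorem shows that the whole loss $\theta^\top x-G_x$ can occur.

**Theorem 2.** *Fix $a$, $s\ge0$ and $\varepsilon>0$. There are $C_0$ and $k_0$ with the following property. For every $k\ge k_0$ and all $\theta_1,\dots,\theta_k\in[0,1]$, some linear instance with $d\le C_0k$ contains the decision $x=\{1,\dots,k\}$ with these means, and:*

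*(i) every other decision has expected reward at most $G_x(sk)+\varepsilon k$;*

*(ii) with probability at least $1-\varepsilon$, TS does not select $x$ in the first $e^{sk}$ rounds.*

*In particular, $W(T)\le G_x(sk)+2\varepsilon k$ for all $T\le e^{sk}$.*

The difficulty is that stopping rules react to observations, whereas $\mathcal X$ is fixed in advance. We use items of mean zero as memory. Once a block of them has been observed, the decisions containing it become much less likely. By sharing blocks between decisions, we make TS observe almost every item of $x$ exactly until its optimal stopping time. After that, TS prefers a family of inferior decisions.

**Corollary 3.** *Fix $a$ and $s>0$. Let $W_k$ be the infimum of $W(\lfloor e^{sk}\rfloor)$ over linear instances with $d\le k^2$ in which $x=\{1,\dots,k\}$ is optimal and has means $\theta_1,\dots,\theta_k$. As $k\to\infty$, uniformly in these means,*
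$$W_k=G_x(sk)+o(k).$$

### 3.2 Linear Combinatorial Bandits: Approximation Ratio and Minimax Regret

The start of the curve is reached after polynomially many rounds.

**Theorem 4.** *For every linear instance and every $T\ge1$,*
$$W(T)\ge\max_{x\in\mathcal X}\sum_{i\in x}g_0(\theta_i)-4\sqrt{\frac{mdL}{T}}-\frac{2adL+1}{T}.$$
*The maximum is at least $\frac a{a+1}f^\star(\theta)$.*

The function $g_0$ cannot be increased at any point, even with a larger polynomial in $d$ in the error terms. Indeed, Lemma 10 gives $G_x(sk)\le\sum_{i\in x}g_0(\theta_i)+k\sqrt{s/2}$, and Theorem 2 applies with $s>0$ as small as we like. Since $g_0(1)=a/(a+1)$, the ratio is optimal too. Also $g_0(\mu)<\mu$ for every $\mu>0$, so a constant relative loss is possible even when the prior overestimates every item of the optimal decision.

Theorem 4 also bears on the question of prior design raised in [1]. A prior with $a\ge1/\varepsilon$ gives ratio $1-\varepsilon$ in every dimension. If $T$ is known, the choice $a=\lceil\sqrt{mT/(dL)}\rceil$ gives $R(T)\le7\sqrt{mdTL}+2dL+1$, which is the rate of CUCB.

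For the uniform prior, define
$$\delta(s)=\sup_{\lambda>0}\frac1\lambda\Big(\ln\frac{\lambda}{1-e^{-\lambda}}-s\Big).$$
This function is positive, with $\delta(0)=1/2$ and $\delta(s)\sim e^{-1-s}$ as $s\to\infty$.

**Corollary 5.** *Let $a=1$. Let $m\to\infty$ with $d/m\to\infty$, $\ln d=o(m)$, $T\ge d^2$ and $(\ln T)/m\to s\in[0,\infty)$. Over linear instances with at most $d$ items and decisions of size at most $m$,*
$$\sup_{\mathcal X,\theta}R(T)=(\delta(s)+o(1))\,mT.$$
*The same holds if $\mathcal X$ is restricted to sets of paths in directed acyclic multigraphs.*

For example, reducing the worst-case loss per item to $1/4$ takes about $1.5^m$ rounds. Reducing it to $1/10$ takes about $3.7^m$.

### 3.3 Linear Combinatorial Bandits: Local Search and Matchings

Given weights $w\in\mathbb R_+^d$, call $y\in\mathcal X$ *$j$-locally optimal* if $w^\top z\le w^\top y$ for every $z\in\mathcal X$ with $|z\setminus y|\le j$. Let $\gamma_j\in[0,1]$ be the largest number such that $w^\top y\ge\gamma_j\max_{x\in\mathcal X}w^\top x$ for all such pairs $(w,y)$.

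**Theorem 6.** *For every linear instance, all integers $j,T\ge1$ and every $q\in(0,1)$,*
$$W(T)\ge\gamma_j\Big(1-q\ln\frac eq\Big)f^\star(\theta)-23\,m\sqrt{\frac{\Gamma}{q^jT}}.$$

Matchings satisfy $\gamma_j\ge j/(j+1)$. For each fixed $\varepsilon>0$, TS therefore earns $(1-\varepsilon)f^\star(\theta)-\varepsilon$ per round on every graph after polynomially many rounds. The resulting rate is exact.

**Corollary 7.** *Fix $a$, and let $T\to\infty$ with $(\ln T)^4\le d\le T^{o(1)}$. Let $\mathcal X$ range over the sets of all matchings of multigraphs with at most $d$ edges. Then*
$$\sup_{\mathcal X,\theta}\frac{R(T)}{mT}=(1+o(1))\frac{\ln\ln T}{\ln T}.$$

### 3.4 Non-Linear Combinatorial Bandits

Call $f$ *regular* if it takes values in $[0,m]$, is nondecreasing in its second argument, and satisfies $|f(x,v)-f(x,v')|\le\sum_{i\in x}|v_i-v_i'|$. Linear rewards are regular.

**Theorem 8.** *Let $f$ be regular, let $\varepsilon>0$, and put $p(\varepsilon)=\mathbb P\big(f^\star(\theta\odot U)\ge f^\star(\theta)-\varepsilon\big)$. Then*
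$$R(T)\le\varepsilon T+14\sqrt{\Gamma T/p(\varepsilon)}.$$

Up to polynomial factors, TS thus reaches a reward level as quickly as a random search that repeatedly multiplies the true means by independent prior draws. In the product example of [1] with gap $\Delta$, the first selection of the optimal decision has mean exactly $\lim_{\varepsilon\uparrow\Delta}1/p(\varepsilon)$. The time scale $1/p$ therefore cannot be improved in general.

## 4 Conclusion

Optimal stopping of single-item posteriors accounts exactly for the worst-case loss of TS in high dimensions. This loss can last exponentially long, but with a uniform prior it is essentially at most half of the optimum. It is much smaller when the decision set admits good local moves.

The curve is exact up to $o(k)$, so it does not resolve smaller gaps. The decision sets of Theorem 2 are artificial, their constants are large, and they contain decisions larger than $x$. Our results are theoretical, and we report no experiments. The curve for prescribed means within a natural family, such as paths in a lattice, remains open.

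## References

1. R. Zhang, R. Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021. arXiv:2102.05502.
2. S. Wang, W. Chen. Thompson sampling for combinatorial semi-bandits. ICML, 2018.
3. P. Perrault, E. Boursier, V. Perchet, M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020.
4. B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
5. R. Zhang, R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024.
6. Z. Huang, B. Hu, J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.
7. F. Kong, Y. Yang, W. Chen, S. Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. NeurIPS, 2021.
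8. P. Perrault. When combinatorial Thompson sampling meets approximation regret. NeurIPS, 2022.
9. Y. S. Chow, H. Robbins. On optimal stopping rules for $S_n/n$. Illinois J. Math., 1965.
10. X. Nie, X. Tian, J. Taylor, J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.
11. N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
12. C.-Y. Liu, L. Li. On the prior sensitivity of Thompson sampling. ALT, 2016.
13. S. Hart, Y. Rinott. Posterior probabilities: dominance and optimism. Economics Letters, 2020.
14. S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
15. M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
16. S. Pettie, P. Sanders. A simpler linear time $2/3-\varepsilon$ approximation for maximum weight matching. Information Processing Letters, 2004.
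17. O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. Electronic Communications in Probability, 2017.

## Appendix A. Concentration of Beta Variables

We use the following result of [17]. If $V\sim\mathrm{Beta}(\alpha,\beta)$, then for all real $\lambda$,
$$\ln\mathbb E e^{\lambda(V-\mathbb EV)}\le\frac{\lambda^2}{8(\alpha+\beta+1)}.\tag{1}$$
Hence $\mathbb P(|V-\mathbb EV|>z)\le2e^{-2(\alpha+\beta+1)z^2}$.

## Appendix B. Proofs

We realize the successive observations of each item as an i.i.d. sequence, independent across items. For linear rewards, ties between sampled values have probability zero.

### B.1 Technical Results

**Lemma 9.** *Let $\varphi:[0,1]^d\to\mathbb R_+$ be bounded and nondecreasing, with $\mathbb E\varphi(\theta\odot U)>0$. Under any adaptive rule for selecting items, and for every $t$,*
$$\mathbb E\Big[\frac1{\mathbb E_t\varphi(V(t))}\Big]\le\frac1{\mathbb E\varphi(\theta\odot U)},\qquad\text{and hence}\qquad\mathbb E\varphi(V(t))\ge\mathbb E\varphi(\theta\odot U).$$

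*Proof.* Let $\nu$ be the posterior obtained from the same observations when the prior is the law of $\theta\odot U$. For $\theta_i>0$, the law of $\theta_iU_i$ is that of $U_i$ conditioned on $U_i\le\theta_i$. So $\nu$ is a product measure whose $i$-th factor is the actual posterior conditioned on $[0,\theta_i]$, or the point mass at $0$ if $\theta_i=0$. Therefore $\nu(\varphi)\le\mathbb E_t\varphi(V(t))$.

Reveal the observations one at a time. It suffices to show that $1/\nu(\varphi)$ is a supermartingale. Observing an item of mean zero leaves $\nu$ unchanged. For any other item $i$, a success or a failure changes $\nu(\varphi)$ to, respectively,
$$\varphi_1=\frac{\nu(v_i\varphi)}{\nu(v_i)},\qquad\varphi_0=\frac{\nu((1-v_i)\varphi)}{\nu(1-v_i)}.$$
Both are positive. Moreover $\varphi_1\ge\varphi_0$, because $v_i$ and $\varphi$ are nonnegatively correlated under a product measure. Put $\rho=\nu(v_i\varphi)/\nu(\varphi)$, so that $\rho\le\theta_i$. Then
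$$\frac{\theta_i}{\varphi_1}+\frac{1-\theta_i}{\varphi_0}\le\frac\rho{\varphi_1}+\frac{1-\rho}{\varphi_0}=\frac1{\nu(\varphi)}.$$
The second claim follows from Jensen's inequality. ∎

**Lemma 10.**

*(i) The functions $\psi_\lambda$ and $g_\lambda$ take values in $[0,1]$. They are nondecreasing and $\frac18$-Lipschitz in $\lambda\ge0$.*

*(ii) For fixed $\Lambda$, $\mathbb E\sup_{n\ge N}|\psi_\lambda(S_n,n-S_n)-\mu|\to0$ as $N\to\infty$, uniformly in $\mu$ and $\lambda\le\Lambda$.*

*(iii) We have $\lambda^{-1}\ln\mathbb Ee^{\lambda\mu U_1}\le g_\lambda(\mu)\le\mu$ and $g_0(\mu)\ge a\mu/(a+1)$. Both lower bounds are equalities at $\mu=1$. Also $g_0(\mu)<\mu$ for $\mu>0$.*

*(iv) For $|x|=k$, we have $G_x(0)=\sum_{i\in x}g_0(\theta_i)$, $G_x\le\theta^\top x$, and $0\le G_x(\sigma+\sigma')-G_x(\sigma)\le\sqrt{k\sigma'/2}$.*

*Proof.* (i) The function $K(\lambda)=\ln\mathbb Ee^{\lambda V}$ has $0\le K''\le1/4$. Hence $(K/\lambda)'=\lambda^{-2}\int_0^\lambda zK''(z)\,dz\in[0,1/8]$. The stated properties pass to expectations and infima.

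(ii) By (1), $|\psi_\lambda(S_n,n-S_n)-S_n/n|\le(a+\Lambda)/n$. Hoeffding's inequality gives $\mathbb E\sup_{n\ge N}|S_n/n-\mu|\le z+2\sum_{n\ge N}e^{-2nz^2}$ for every $z>0$.

(iii) For the lower bounds, apply Lemma 9 with $\varphi(v)=e^{\lambda v}$ to one item observed until $\tau$. Then use Jensen's inequality, and let $\lambda\to0$ for $g_0$. At $\mu=1$, the rule $\tau=0$ gives equality. The upper bound follows from (ii) with $\tau=N\to\infty$.

For strictness when $0<\mu<1$, choose $n$ with $\psi_0(0,n)<\mu$. Stop at $n$ if $S_n=0$ and at $N$ otherwise, and let $N\to\infty$.

(iv) The first two claims follow from (i) and (iii). The function $G_x$ is nondecreasing and concave. So its increment is at most $G_x(\sigma')-G_x(0)\le\inf_\lambda(\sigma'/\lambda+k\lambda/8)=\sqrt{k\sigma'/2}$. ∎

The next lemma converts sampled values into rewards. Put $n_i(t)=A_i(t)+B_i(t)$ and define
$$\omega(n)=2\sqrt{\frac L{n+a}}+\frac a{n+a},\qquad\ell_i(t)=\big(\theta_i-\omega(n_i(t))\big)_+,$$
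$$Y_t=f^\star\big(V(t)\vee\ell(t)\big)-f^\star(\ell(t))\ge0 .$$
Here $\vee$ is the entrywise maximum. A sequence is *predictable* if its $t$-th term depends only on the rounds before $t$.

**Lemma 11.** *Let $f$ be regular. Then*
$$TW(T)\ge\sum_t\mathbb Ef^\star(V(t))-4\sqrt{mdTL}-2adL-1,\tag{2}$$
$$TW(T)\ge\sum_t\mathbb Ef^\star(\ell(t))-5\sqrt{\Gamma T}.\tag{3}$$
*Let $p_t\in(0,1]$ be predictable, with $\mathbb E[1/p_t]\le1/p$ for all $t$. If $D_t\ge0$ is predictable and $\mathbb P_t(Y_t\ge D_t)\ge p_t$, then*
$$\sum_t\mathbb ED_t\le9\sqrt{\Gamma T/p}.\tag{4}$$
*If $\rho_t$ is bounded and predictable and $\mathbb P_t(f^\star(V(t))\ge\rho_t)\ge p_t$, then*
$$TW(T)\ge\sum_t\mathbb E\rho_t-14\sqrt{\Gamma T/p}.\tag{5}$$

*Proof.* For each item and each $n<T$, the number of successes in its first $n$ observations is within $\sqrt{nL}$ of $n\theta_i$, except with probability $2e^{-2L}$. In that case the posterior mean is within $\sqrt{L/(n+a)}+a/(n+a)$ of $\theta_i$. By (1) and a union bound, the event
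$$\mathcal E=\{|V_i(t)-\theta_i|\le\omega(n_i(t))\text{ for all }i\text{ and all }t\le T\}$$
fails with probability at most $4dTe^{-2L}=1/(dT)$.

Put $c_t=\sum_{i\in x(t)}\omega(n_i(t))$. Summing item by item and using Cauchy–Schwarz gives
$$\sum_tc_t\le4\sqrt{mdTL}+2adL,\qquad\sum_tc_t^2\le md\sum_{n<T}\omega(n)^2\le16\Gamma.$$
On $\mathcal E$ we have $0\le V_i(t)-\ell_i(t)\le2\omega(n_i(t))$. Therefore
$$f(x(t),\theta)\ge f^\star(V(t))-c_t\ge f^\star(\ell(t))-c_t,$$
$$Y_t\le f(x(t),V(t))-f(x(t),\ell(t))\le2c_t.$$
The complement of $\mathcal E$ costs at most $mT/(dT)\le1$ in total reward. This proves (2) and, since $\sum_tc_t\le4\sqrt{\Gamma T}$, also (3).

Next, $\sum_t\mathbb E[p_tD_t^2]\le\sum_t\mathbb EY_t^2\le64\Gamma+m^2/d\le65\Gamma$. Cauchy–Schwarz gives (4). For (5), apply (3) and (4) with $D_t=(\rho_t-f^\star(\ell(t)))_+$. ∎

A *threshold rule* with horizon $N$ is specified by integers $b_n\in\{-1,\dots,n\}$ for $0\le n<N$. After $n<N$ observations, it continues exactly when at most $b_n$ of them are failures. It stops at $N$ at the latest.

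**Lemma 12.** *For $\lambda>0$ and any $\mu$, some threshold rule minimizes $\mathbb E\psi_\lambda(S_\tau,\tau-S_\tau)$ over stopping times $\tau\le N$.*

*Proof.* Write $\psi=\psi_\lambda$. We first show that $D(A,B)=\psi(A+1,B)-\psi(A,B+1)$ is nonincreasing in each argument. Put $\alpha=A+a$, $\beta=B+1$ and
$$F(\alpha,\beta)=\int_0^1e^{\lambda v}v^{\alpha-1}(1-v)^{\beta-1}dv,\qquad\bar v(\alpha,\beta)=\frac{F(\alpha+1,\beta)}{F(\alpha,\beta)}.$$
The tilted mean $\bar v$ increases in $\alpha$ and decreases in $\beta$, by likelihood ratio ordering. By definition and by integration by parts,
$$e^{\lambda D}=\frac{\beta F(\alpha+1,\beta)}{\alpha F(\alpha,\beta+1)},\qquad\beta F(\alpha+1,\beta)=\alpha F(\alpha,\beta+1)+\lambda F(\alpha+1,\beta+1).$$
Hence
$$e^{\lambda D}=1+\frac\lambda\alpha\bar v(\alpha,\beta+1),\qquad e^{-\lambda D}=1-\frac\lambda\beta\big(1-\bar v(\alpha+1,\beta)\big).$$
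The first identity gives monotonicity in $B$, and the second gives it in $A$.

Let $\Phi(A,B)$ be the cost of stopping minus the optimal cost of continuing, with $\Phi=0$ when $A+B=N$. Then
$$\begin{aligned}\Phi(A,B)={}&\big[\psi(A,B)-\mu\psi(A+1,B)-(1-\mu)\psi(A,B+1)\big]\\&+\mu\,\Phi(A+1,B)_++(1-\mu)\,\Phi(A,B+1)_+.\end{aligned}$$
The bracket at $(A+1,B)$ exceeds the bracket at $(A,B+1)$ by
$$D(A,B)-\mu D(A+1,B)-(1-\mu)D(A,B+1)\ge0.$$
Backward induction gives $\Phi(A+1,B)\ge\Phi(A,B+1)$. So the optimal rule, which continues exactly when $\Phi>0$, is a threshold rule. ∎

We now build a decision set on which TS executes given threshold rules. A *null item* is an item of mean zero.

**Lemma 13.** *Fix $a$, integers $N,n_0\ge1$ and $\varepsilon\in(0,1)$. Put $H=N(N+2)+1$ and $h=(N+1)H+1$. There are $C$ and $M_0$, depending only on these parameters, such that the following holds for every integer $M\ge M_0$, with $\eta=M^{-1/h}$.*

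*Let $I$ be a set of at most $n_0$ items with arbitrary means and with threshold rules $\tau_i$ of horizon $N$. There is a decision set $\mathcal Y$, on $I$ and at most $CM$ new null items, whose decisions all have size $h$. It contains $M$ "idle" decisions that avoid $I$. Certain histories are called "locked", and:*

*(a) In a locked history each $i\in I$ has been observed exactly $\tau_i$ times. Selecting an idle decision keeps the history locked.*

*(b) TS on $\mathcal Y$ has a locked history after $\lceil\varepsilon M/10\rceil$ rounds with probability at least $1-C\sqrt\eta$.*

*(c) Consider a locked history with at least $M/2$ unused idle decisions, and let $y$ maximize $V(t)^\top y$ over $\mathcal Y$. For every real $z$,*
$$\mathbb P_t\big(y\text{ is not idle},\ V(t)^\top y>z\big)\le\frac{C\sqrt\eta}M\,\mathbb P_t\big(V(t)^\top y>z\big).$$

*Proof.* Below, $c$ and $C$ are positive constants that depend only on $a,N,n_0,\varepsilon$.

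**Construction.** The idle decisions are $M$ disjoint sets of $h$ new null items. For each $i\in I$ and $0\le n\le j<N$, create a block $\mathcal B_{i,n,j}$ of $H$ new null items. Let $b_{i,n}$ be the thresholds of $\tau_i$. We define *moves*, each with a core and a number $u$:

| Move | Core | $u$ |
|---|---|---|
| $\mathsf{Go}_{i,j}$, $0\le j<N$ | $\{i\}\cup\bigcup_{n\le j}\mathcal B_{i,n,j}$ | $(N-j)(N+2)$ |
| $\mathsf{Stop}_{i,n}$, $0\le n<N$ | $\bigcup_{j\ge n}\mathcal B_{i,n,j}$ | $(N-n)(N+2)-b_{i,n}-\frac12$ |

A move consists of $\lceil\eta^{-u}\rceil$ decisions. Each is the union of the core and its own private set of $h'=h-|\text{core}|$ new null items. Note that $0<u\le H-\frac12$ and $h'\ge H$. At most $CM$ items are used.

A move is *dead* if a block of its core has been observed, and *live* otherwise. Selecting a move kills it, so the private sets of a live move are unobserved. A history is locked if all moves are dead and each $i$ has been observed exactly $\tau_i$ times. This gives (a).

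The *order* of a move is $\kappa=h-u+F$. Here $F=B_i(t)$ for a live $\mathsf{Go}_{i,j}$, $F=0$ for a live $\mathsf{Stop}_{i,n}$, and $F=H$ for a dead move. Orders are multiples of $\frac12$, and dead moves have $\kappa\ge h+\frac12$.

**Selection probabilities.** Condition on a history in which each $i\in I$ has at most $N$ observations and at least $M/2$ idle decisions are unused. Call $\sum_{l\in y}(1-V_l)$ the *deficit* of a set $y$. All decisions have the same size, so TS minimizes the deficit.

The density of $1-V_l$ is proportional to $w^{B_l}(1-w)^{A_l+a-1}$. For an item with at most $N$ observations,
$$cw^{B_l+1}\le\mathbb P_t(1-V_l\le w)\le Cw^{B_l+1}\qquad(0<w\le1).$$
Further failures only increase a deficit stochastically. By independence, each decision of a move has deficit at most $w$ with probability at most $Cw^{h+F}$, for all $w>0$. For an idle decision this probability is at most $Cw^h$. For an unused idle decision it is at least $cw^h$ when $w\le h$.

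Let $\Xi\le h$ be the smallest idle deficit. It is independent of the deficits of the moves. Since $M=\eta^{-h}$,
$$\mathbb P_t(\Xi>\eta)\ge(1-C/M)^M\ge c,\qquad\mathbb P_t(\Xi>w)\le e^{-c(w/\eta)^h}.\tag{6}$$
In particular $\mathbb E_t\Xi^r\le C\eta^r$ for $1\le r\le h+H$. A move of order $\kappa$ is therefore selected with probability at most
$$C\eta^{-u}\,\mathbb E_t\Xi^{h+F}\le C\eta^\kappa.\tag{7}$$

Now take a live move. Its core has deficit at most $\eta/2$ with probability at least $c\eta^{h-h'+F}$. Independently, one of its private sets has deficit at most $\eta/2$ with probability at least $c\eta^{h'-u}$, because $u\le h'$. With (6), this gives
$$\mathbb P_t(\text{a given live move of order }\kappa\text{ beats every idle decision})\ge c\eta^\kappa.\tag{8}$$

**Proof of (b).** Call a round *correct* if it selects an idle decision or a live move of smallest order. Suppose that all rounds so far have been correct.

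Assume that the moves selected for item $i$ are exactly $\mathsf{Go}_{i,0},\dots,\mathsf{Go}_{i,n-1}$, where $0\le n<N$. Its live moves are then those of index at least $n$. Subtract $h-(N-n)(N+2)$ from their orders. This leaves $B_i(t)\le n$ for $\mathsf{Go}_{i,n}$, leaves $b_{i,n}+\frac12$ for $\mathsf{Stop}_{i,n}$, and leaves at least $N+\frac32$ for the others.

The next correct move for $i$ is thus $\mathsf{Go}_{i,n}$ if $B_i(t)\le b_{i,n}$, and $\mathsf{Stop}_{i,n}$ otherwise. The latter kills all remaining $\mathsf{Go}$ moves of $i$. By induction, correct rounds follow the rules $\tau_i$, and the history is locked once no move is live. Along the way, every live move has order at most $h-2$.

Consider the first $n_1=\lceil\varepsilon M/10\rceil\le M/2$ rounds, up to and including the first incorrect one. At most $2Nn_0+1$ of them are not idle, since each correct move kills itself.

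If some move is live, (7), (8) and the spacing of the orders give
$$\mathbb P_t(\text{incorrect})\le C\sqrt\eta\;\mathbb P_t(\text{not idle}),\qquad\mathbb P_t(\text{not idle})\ge c\eta^{h-2}.$$
If no move is live, (7) gives $\mathbb P_t(\text{incorrect})\le C\sqrt\eta/M$. Summing over rounds, an incorrect round occurs with probability at most $C\sqrt\eta$.

The expected number of these rounds that begin with a live move is at most $C\eta^{2-h}=C\eta^2M$. By Markov's inequality, this number reaches $n_1$ with probability at most $C\eta^2$. This proves (b).

**Proof of (c).** We may assume that $w=h-z>0$. Put $w_0=\min(w,\eta)$. All moves are dead, so the left side is at most
$$C\eta^{-H+1/2}\,\mathbb E_t\min(\Xi,w)^{h+H}\le C\eta^{-H+1/2}w_0^{h+H}\le C\sqrt\eta\,w_0^h.$$
By (6), $\mathbb P_t(V(t)^\top y>z)\ge\mathbb P_t(\Xi<w_0)\ge cMw_0^h$. ∎

### B.2 Proof of Theorem 1

Write
$$\Psi_t(\lambda)=\sum_{i\in x}\psi_\lambda(A_i(t),B_i(t)),\qquad\bar g(\lambda)=\sum_{i\in x}g_\lambda(\theta_i),\qquad r_t=\inf_{\lambda>0}\Big\{\frac\sigma\lambda+\Psi_t(\lambda)\Big\}.$$

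**Step 1: $r_t$ is not much smaller than $G_x(\sigma)$.** Fix $\lambda\ge0$. Let $J_i(A,B)$ be the value of the stopping problem for item $i$, started from counts $(A,B)$. Then $0\le J_i\le\psi_\lambda$, $J_i(0,0)=g_\lambda(\theta_i)$, and
$$J_i(A,B)\le\theta_iJ_i(A+1,B)+(1-\theta_i)J_i(A,B+1).$$
Given the past and $x(t)$, the observations of round $t$ are independent. So for $0<z\le\frac12$, the product $\prod_{i\in x}\big(1-zJ_i(A_i(t),B_i(t))\big)$ is a nonnegative supermartingale. Since $e^{-zy-z^2}\le1-zy\le e^{-zy}$ for $y\in[0,1]$,
$$\mathbb Ee^{z(\bar g(\lambda)-\Psi_t(\lambda))}\le e^{z^2k}.\tag{9}$$

For each integer $j\in\{0,\dots,k\}$, let $\lambda_j$ be the least $\lambda\ge0$ with $\bar g(\lambda)\ge j$, if there is one. Put $\xi_t=\max_j(\bar g(\lambda_j)-\Psi_t(\lambda_j))$. By (9) with $z=\frac12\sqrt{\ln(k+1)/k}$,
$$\mathbb E\xi_t\le\frac{\ln(k+1)}z+zk\le3\sqrt{k\ln(k+1)}.$$
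For any $\lambda$, take $j=\lfloor\bar g(\lambda)\rfloor$. Monotonicity gives $\Psi_t(\lambda)\ge\Psi_t(\lambda_j)\ge\bar g(\lambda)-1-\xi_t$. Hence
$$\mathbb Er_t\ge G_x(\sigma)-1-3\sqrt{k\ln(k+1)}.\tag{10}$$

**Step 2: the sample comes close to $r_t$ often enough.** Condition on the past and put $S=V(t)^\top x$. Let $\mathbb Q_\lambda$ be the law of $V(t)$ tilted by $e^{\lambda S}$. Its relative entropy with respect to $\mathbb P_t$ is $\lambda\mathbb E_{\mathbb Q_\lambda}S-\lambda\Psi_t(\lambda)$.

This entropy is continuous and vanishes at $\lambda=0$. It tends to infinity, because the tilted law of $S$ concentrates at $k$, where $S$ has no atom. Choose $\lambda\ge0$ at which it equals $\sigma$. Then $\mathbb E_{\mathbb Q_\lambda}S\ge r_t$; for $\sigma=0$ both sides equal $\Psi_t(0)$.

The coordinates remain independent under $\mathbb Q_\lambda$. By Hoeffding's inequality, the event
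$$E=\{S\ge\rho_t\},\qquad\rho_t=r_t-\sqrt{k\ln(\sigma+2)/2},$$
has $\mathbb Q_\lambda(E)\ge(\sigma+1)/(\sigma+2)$. The data processing inequality gives $\sigma\ge\mathbb Q_\lambda(E)\ln(1/\mathbb P_t(E))-\ln2$. Therefore $\mathbb P_t(E)\ge e^{-\sigma-2}$.

Since $f^\star(V(t))\ge S$, the theorem follows from (10) and from (5) with $p_t=e^{-\sigma-2}$. ∎

### B.3 Proof of Theorem 2

Assume that $\varepsilon\le1/10$ and put $G=G_x(sk)\in[0,k]$. We prove (i) with $7\varepsilon$ in place of $\varepsilon$, which suffices. All parameters below are bounded in terms of $a,s,\varepsilon$, unless they explicitly involve $k$. Terms $o(1)$ refer to $k\to\infty$ and are uniform in the means.

**Step 1: the stopping rules.** Let $\Lambda=\max(\varepsilon,s/\varepsilon)$. In the definition of $G$, raising $\lambda<\varepsilon$ to $\varepsilon$ costs at most $\varepsilon k/8$, by Lemma 10(i). Lowering $\lambda>\Lambda$ to $\Lambda$ costs at most $\varepsilon k$. So some $\lambda\in[\varepsilon,\Lambda]$ satisfies
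$$\frac{sk}\lambda+\sum_{i\in x}g_\lambda(\theta_i)\le G+\varepsilon k.$$
By Lemma 10(ii), there is $N\ge1$ such that truncating any stopping time at $N$ changes its cost by at most $\varepsilon$. Lemma 12 then gives threshold rules $\tau_i\le N$ of cost at most $g_\lambda(\theta_i)+\varepsilon$.

Let $\psi^{(i)}$ be the value of $\psi_\lambda$ at the first $\tau_i$ entries of the observation sequence of item $i$. These variables are independent and lie in $[0,1]$. With probability $1-o(1)$,
$$\sum_{i\in x}\psi^{(i)}\le G-\frac{sk}\lambda+3\varepsilon k.\tag{11}$$

**Step 2: the instance.** Take $h$ from Lemma 13, put $n_0=\lceil h/\varepsilon\rceil$, and let $M$ be a sufficiently large constant. Split $x$ into $\lceil k/n_0\rceil$ groups of size at most $n_0$. Give each group its own set $\mathcal Y$ from Lemma 13. Besides $x$, the instance has two kinds of decisions.

- A *probe* is the union of one decision from each $\mathcal Y$ and of the *clock*. The clock is a fixed set of $\zeta=\lfloor\varepsilon kM/(2a)\rfloor$ new null items.
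- A *fallback* takes one item from each of $r=\lceil G+6\varepsilon k\rceil$ bundles. Each bundle has $Q=\lceil2(s+3)/\varepsilon\rceil$ new items of mean $1$.

There are $O(k)$ items. For large $k$, a probe has at most $\varepsilon k+h\le2\varepsilon k$ items outside the clock, and $r\le G+7\varepsilon k\le2k$. This proves (i).

Consider an auxiliary process that selects the best probe in the first $n_1=\lceil\varepsilon M/10\rceil$ rounds, and the best decision other than $x$ afterwards. Here "best" refers to the posterior sample. We show that, with probability at least $1-\varepsilon$, each of its first $e^{sk}$ choices is the best in all of $\mathcal X$. Under the natural coupling it then coincides with TS, which proves (ii).

**Step 3: the fallbacks.** The posterior sample of an item of mean $1$ always dominates a uniform variable. So the smallest deficit in a bundle is dominated by an exponential variable of rate $Q$. For every history, a Chernoff bound gives
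$$\mathbb P_t(\text{the best fallback has sampled value at most }r-\varepsilon k)\le2^re^{-Q\varepsilon k/2}\le e^{-(s+1)k}.\tag{12}$$
With probability $1-o(1)$, the best fallback thus exceeds $G+5\varepsilon k$ in all rounds $t\le e^{sk}$.

**Step 4: the clock.** After $n$ probes, the sampled value of the clock is a sum of $\zeta$ independent $\mathrm{Beta}(a,n+1)$ variables. For $n<n_1$ and $M$ large, its mean $\zeta a/(n+a+1)$ is at least $4k$. Since $\zeta=O(k)$, Hoeffding's inequality shows that it exceeds $2k$ in all of the first $n_1$ rounds with probability $1-o(1)$. In those rounds the best probe is then the best decision.

Now take $n=n_2=\lfloor M/2\rfloor$. A $\mathrm{Beta}(a,n+1)$ variable is the $a$-th smallest of $n+a$ uniform variables. Comparison with exponential order statistics shows that it is dominated by $\mathrm{Gamma}(a,1)/(n+1)$. So the clock exceeds $2\varepsilon k$ with probability at most
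$$\mathbb P\big(\mathrm{Gamma}(a\zeta,1)\ge\varepsilon kM\big)\le2^{a\zeta}e^{-\varepsilon kM/2}\le e^{-(1-\ln2)\varepsilon kM/2}\le e^{-(s+1)k}$$
for $M$ large. Otherwise every probe has sampled value at most $4\varepsilon k$. By Step 3, with probability $1-o(1)$ there are at most $n_2$ probes in the first $e^{sk}$ rounds.

**Step 5: most groups stay locked.** Fix a group. In the first $n_1$ rounds it evolves as TS on its set $\mathcal Y$. By Lemma 13(b), it is then locked except with probability $C\sqrt\eta$.

In a later round, condition also on the samples of all items outside the group and its $\mathcal Y$. A probe is selected exactly when the best sampled value in $\mathcal Y$ exceeds a number $z$ determined by those samples. So while the group is locked and fewer than $n_2$ probes have occurred, Lemma 13(c) gives
$$\mathbb P_t(\text{a probe is selected and its part in }\mathcal Y\text{ is not idle})\le\frac{C\sqrt\eta}M\,\mathbb P_t(\text{a probe is selected}).$$
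Summing over these rounds, the group is unlocked by one of the first $n_2$ probes with probability at most $C\sqrt\eta$.

Take $M$ so large that $2C\sqrt\eta\le\varepsilon^2/2$. By Markov's inequality, with probability at least $1-\varepsilon/2$, the groups that fail in either way contain at most $\varepsilon k$ items of $x$.

**Step 6: $x$ never wins.** Combine (11), Steps 4 and 5, and Lemma 13(a). With probability at least $1-\varepsilon/2-o(1)$,
$$\sum_{i\in x}\psi_\lambda(A_i(t),B_i(t))\le G-\frac{sk}\lambda+4\varepsilon k\qquad\text{for all }n_1<t\le e^{sk}.$$
In any round where this inequality holds, Chernoff's bound gives
$$\mathbb P_t\big(V(t)^\top x\ge G+5\varepsilon k\big)\le e^{-sk-\lambda\varepsilon k}\le e^{-sk-\varepsilon^2k}.$$
By a union bound and Step 3, $x$ loses to a fallback in all these rounds, except with additional probability $o(1)$. The total failure probability is at most $\varepsilon/2+o(1)$. ∎

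### B.4 Proof of Corollary 3

Apply Theorem 1 with $\sigma=\ln(T/\Gamma)=sk-O(\ln k)$. By Lemma 10(iv), $W_k\ge G_x(sk)-O(\sqrt{k\ln k})$.

Conversely, fix $\varepsilon>0$. If $\theta^\top x\le G_x(sk)+\varepsilon k$, take $\mathcal X=\{x\}$. Otherwise $x$ is optimal in the instance of Theorem 2, which has $d\le k^2$ for large $k$. In both cases $W_k\le G_x(sk)+2\varepsilon k$. ∎

### B.5 Proof of Theorem 4

Take $\lambda=0$ in Step 1 of Section B.2. Each $J_i(A_i(t),B_i(t))$ is a submartingale that starts at $g_0(\theta_i)$ and is at most $\mathbb E_tV_i(t)$. So for every $x\in\mathcal X$,
$$\mathbb Ef^\star(V(t))\ge\sum_{i\in x}\mathbb EV_i(t)\ge\sum_{i\in x}g_0(\theta_i).$$
Now apply (2) and Lemma 10(iii). ∎

### B.6 Proof of Corollary 5

By Lemma 10(iii),
$$\mu-g_\lambda(\mu)\le-\frac1\lambda\ln\mathbb Ee^{-\lambda(1-U_1)}=\frac1\lambda\ln\frac\lambda{1-e^{-\lambda}},$$
with equality at $\mu=1$. Hence $\theta^\top x-G_x(\sigma)\le m\delta(\sigma/m)$, with equality for $m$ items of mean $1$. In particular, $\delta$ is continuous by Lemma 10(iv).

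Apply Theorem 1 to an optimal decision with $\sigma=(\ln(T/\Gamma))_+$. Then $\sigma/m\to s$. Since $T\ge d^2$, the error terms are $O(\sqrt{m\ln m}+\ln d)=o(m)$. This proves the upper bound.

For the lower bound, fix $0<\varepsilon<\delta(s)/3$. Let $x$ consist of $m$ items of mean $1$. Add the fallbacks of Section B.3, with $k=m$ and $r=\lceil(1-\delta(s)+3\varepsilon)m\rceil\le m$. These decisions are the paths of a multigraph with two branches and $O(m)$ edges.

Choose $\lambda>0$ with $s/\lambda+\psi_\lambda(0,0)\le1-\delta(s)+\varepsilon$. Until $x$ is first selected,
$$\mathbb P_t\big(V(t)^\top x\ge r-\varepsilon m\big)\le e^{-sm-\lambda\varepsilon m}.$$
Since $T=e^{sm+o(m)}$, this bound and (12) show that $x$ is never selected, with probability $1-o(1)$. Thus $R(T)\ge(\delta(s)-3\varepsilon-o(1))mT$. Let $\varepsilon\to0$. ∎

### B.7 Proof of Theorem 6

Define the posterior quantile $\hat v_i=\hat v_i(t)$ by $\mathbb P_t(V_i(t)\ge\hat v_i)=q$. Let $z\in(0,1)$. If $\hat v_i<(1-z)\theta_i$, then $\mathbb P_t(V_i(t)\ge(1-z)\theta_i)\le q$. By Lemma 9 and Markov's inequality, this has probability at most $q/\mathbb P(U_i\ge1-z)\le q/z$. Integrating $\min(1,q/z)$ over $z$ gives
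$$\mathbb E\hat v_i\ge\theta_i\big(1-q\ln(e/q)\big).\tag{13}$$

Write $\ell=\ell(t)$, let $y$ maximize $\ell^\top y$ over $\mathcal X$, and put
$$D_t=\max\Big\{\ell^\top z+\sum_{i\in J}(\hat v_i-\ell_i)_+:\ z\in\mathcal X,\ J\subset z,\ |J|\le j\Big\}-\ell^\top y\ge0.$$
With conditional probability at least $q^j$, we have $V_i(t)\ge\hat v_i$ throughout the maximizing set $J$. In that case $Y_t\ge D_t$. By (4),
$$\sum_t\mathbb ED_t\le9\sqrt{\Gamma T/q^j}.\tag{14}$$

Set $w_i=\ell_i+D_t$ for $i\in y$, and $w_i=(\hat v_i-D_t)_+$ for $i\notin y$. Taking $z=y$ and $J=\{i\}$ shows that $w_i\ge\hat v_i$ on $y$. So $w_i\ge\hat v_i-D_t$ for all $i$.

We claim that $y$ is $j$-locally optimal for $w$. If $|z\setminus y|\le j$, the choice $J=z\setminus y$ gives
$$\sum_{i\in z\setminus y}\hat v_i\le\sum_{i\in y\setminus z}\ell_i+D_t.$$
If $y\setminus z$ is nonempty, this implies $w^\top z\le w^\top y$. If it is empty, it implies that $w$ vanishes on $z\setminus y$. The claim follows.

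For an optimal decision $x^\star$ we therefore have
$$f^\star(\ell)+mD_t\ge w^\top y\ge\gamma_j\big(\hat v^\top x^\star-mD_t\big).$$
Take expectations, sum over $t$, and use (3), (13) and (14). ∎

### B.8 Proof of Corollary 7

**Upper bound.** We recall the classical short-augmentation argument for $\gamma_j\ge j/(j+1)$; see [16]. Let $y$ be $j$-locally optimal and let $x$ be any matching. Their symmetric difference consists of alternating paths and cycles. Inserting at most $j$ edges of $x$, and deleting the edges of $y$ that touch them, cannot increase the weight.

Apply this to the whole of each cycle with at most $j$ edges of $x$. In every other component, sum it over all windows of $j$ consecutive edges of $x$, including the truncated windows at the ends of a path. Each edge of $x$ is inserted $j$ times, and each edge of $y$ is deleted at most $j+1$ times. Thus $j\,w^\top x\le(j+1)w^\top y$.

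Fix $\beta\in(0,1)$. In Theorem 6 take $q=1/(\ln T\ln\ln T)$ and $j=\lfloor(1-\beta)\ln T/\ln(1/q)\rfloor$. Since $\Gamma=T^{o(1)}$,
$$\frac{R(T)}{mT}\le\frac1{j+1}+q\ln\frac eq+T^{-\beta/2+o(1)}=\frac{1+o(1)}{1-\beta}\cdot\frac{\ln\ln T}{\ln T}.$$

**Lower bound.** Put
$$m=\lceil\ln T\rceil,\qquad Q=\lceil2\ln^2T\rceil,\qquad\varepsilon=(1-\beta)\frac{\ln\ln T}{\ln T},\qquad\varepsilon'=\varepsilon+\frac1{\ln T}.$$
Take a cycle of length $2m$. Give mean $1$ to the edges of one perfect matching $x$. Replace each other edge by a bundle of $Q$ parallel edges of mean $1-\varepsilon$. There are $O(\ln^3T)$ edges.

By Lemma 9, a given bundle has no sample of at least $1-\varepsilon'$ in a given round with probability at most $(1-1/\ln T)^Q\le T^{-2}$. So with probability $1-o(1)$, every bundle has such a sample in every round.

On this event, suppose that $x(t)$ meets $x$. Take a maximal run of $n$ consecutive edges of $x$ contained in $x(t)$. If $n<m$, the run can be replaced by one edge from each of the $n+1$ bundles that it touches. Optimality of $x(t)$ then forces the deficit of the run to be at most $(n+1)\varepsilon'-1$. If $n=m$, the run can be replaced by $m$ bundle edges, so its deficit is at most $m\varepsilon'$. In both cases $n\ge1/\varepsilon'-1$, and the deficit is at most $n\varepsilon'$.

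Until an edge of $x$ is observed, the samples on $x$ have densities bounded by $a$. A given run therefore has such a deficit with probability at most $(an\varepsilon')^n/n!\le(ea\varepsilon')^n$. There are at most $m$ runs of each length. A union bound over runs and rounds gives
$$2mT(ea\varepsilon')^{1/\varepsilon'-1}=T^{1-1/(1-\beta)+o(1)}=o(1).$$
With probability $1-o(1)$, TS selects only bundle edges. Hence $R(T)\ge(1-o(1))\varepsilon mT$. Letting $\beta\to0$ in both bounds completes the proof. ∎

### B.9 Proof of Theorem 8

The indicator $\varphi(v)=\mathbf 1\{f^\star(v)\ge f^\star(\theta)-\varepsilon\}$ is nondecreasing, and $p(\varepsilon)>0$ by continuity of $f^\star$. By Lemma 9, $p_t=\mathbb E_t\varphi(V(t))$ satisfies $\mathbb E[1/p_t]\le1/p(\varepsilon)$. Apply (5) with $\rho_t=f^\star(\theta)-\varepsilon$. ∎
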